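# Multi-agent Least Squares Learning with Adaptive Stepsizes: Cycles and Exceptional Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the convergence theory of Wu, Amin and Ozdaglar for learning in games extends from finite parameter sets to least squares estimation. We consider $n$-player games with strategies in $[0,1]$, affine payoffs and independent Gaussian noise. For $n\ge3$, we construct stepsizes that satisfy their assumptions and under which one player moves forever between a strictly dominant and a strictly dominated strategy, with probability as close to one as desired. The ratios between the players' stepsizes respond to realized payoffs, but can be kept arbitrarily close to one. When own slopes are at most $-1$, a single rule produces these cycles on any prescribed bounded set of that player's parameter vectors of Hausdorff dimension less than $n$. The bound $n$ is sharp: under every rule, her estimate converges almost everywhere with respect to every finite measure that gives mass $O(r^n)$ to tubes of radius $r$. With deterministic stepsizes satisfying the same assumptions, learning in these games converges at every parameter with nonzero own slopes.

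***Keywords—*** Learning in games, Least squares, Asynchronous best responses, Hausdorff dimension

## 1. Problem Setup

We use the least squares model of Wu, Amin and Ozdaglar (2020, Section 6), henceforth WAO, with scalar strategies. In step $k$, each of $n$ players chooses $q_i^k\in[0,1]$ and receives
$$y_i^k=\phi_k\cdot s_i+\varepsilon_i^k,\qquad \phi_k=(q^k,1)\in\mathbb R^{n+1}.$$
The noise terms are independent standard Gaussians, and the true parameter $s=(s_1,\dots,s_n)$ is unknown. We call the $i$-th coordinate $s_{ii}$ of $s_i$ the *own slope* of player $i$. When it is negative, $q_i=0$ is strictly dominant. The set of Nash equilibria is denoted $\mathrm{EQ}(s)$.

**Estimate update.** After step $k$, an information system announces the ordinary least squares (OLS) estimates
$$\hat s_i^k=V_k^{-1}\sum_{t\le k}\phi_ty_i^t,\qquad V_k=\sum_{t\le k}\phi_t\phi_t^\top .$$
To make $V_k$ invertible, we begin with an initial sample of size $k_0\ge n+2$. Before step $k_0$, the profile runs cyclically through $0$ and the $n$ unit vectors. We set $q^{k_0}=(\frac12,\dots,\frac12)$. The least eigenvalue of $V_{k_0}$ is then of order $k_0$.

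Under a flat prior, the posterior of $s_i$ is $\mathcal N(\hat s_i^k,V_k^{-1})$. The dynamics below is therefore also correctly specified Bayesian learning.

**Strategy update.** For $k\ge k_0$, each player moves toward a best response to the estimate:
$$q_i^{k+1}=(1-a_i^k)q_i^k+a_i^kb_i^k,\qquad b_i^k=\mathbf 1\{\hat s_{ii}^k>0\}.$$
A *stepsize rule* specifies $a_i^k\in[0,1]$ as a measurable function of the history through step $k$ and of an independent random seed. It does not observe $s$. Let $\bar a^k=\max_i a_i^k$, and put $\bar a^k=\bar a^{k_0}$ for $k<k_0$. We impose the two stepsize assumptions of WAO on every path.

**(A3)** $a_i^k\ge\nu\bar a^k$ for a constant $\nu>0$.

**(A4)** $\bar a^k$ is nonincreasing, $\sum_k\bar a^k=\infty$, $\sum_k(\bar a^k)^2<\infty$, and $\sup_k\bar a^{\lfloor xk\rfloor}/\bar a^k<\infty$ for each $x\in(0,1]$.

Their remaining assumptions, (A5) and (A6), concern regularity of best responses and convergence under a fixed estimate. Both hold here, since a player's best response set is $\{0\}$, $\{1\}$ or $[0,1]$ according to the sign of her own slope.

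We say that *learning converges* if there is a parameter $\bar s$ such that

1. $\hat s^k\to\bar s$;
2. $\mathrm{dist}(q^k,\mathrm{EQ}(\bar s))\to0$;
3. $(q,1)\cdot\bar s_i=(q,1)\cdot s_i$ for every $i$ and every limit point $q$ of $(q^k)$.

Corollary 3 of WAO asserts that learning converges with probability one under (A3)–(A6), whatever the true parameter.

## 2. Contributions and Related Literature

For a finite parameter set, beliefs converge by a martingale argument that does not depend on how strategies are chosen. That argument needs positive prior mass at the true parameter. WAO carry its conclusion over to a continuum of parameters. We show that the conclusion can then fail, and we identify what survives.

**[Cycles]** Theorem 1 gives a counterexample for every $n\ge3$ and every $\nu<1$. All players have strictly dominant strategies, and all but one converge to them. The remaining player's estimate does not converge, and even the time average of her strategy approaches both $0$ and $1$ infinitely often. Small movements of two other players shadow her own, so the regression attributes her losses to them.

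The closest negative result that we know is due to Nassiri-Toussi and Ren (1994). They showed that least squares estimates in an adaptive system with Gaussian white noise can fail to converge at exceptional parameters. Earlier, Lai and Robbins (1981) and Lai and Wei (1982) obtained inconsistent estimates by feeding past noise into a regressor, and we build on that mechanism. In our example the regressors follow best response dynamics, play itself cycles, and one rule serves a large set of parameters. Unlike the cycles of Nyarko (1991), ours involve no misspecification.

**[Exceptional parameters]** The Bayesian embedding argument shows that least squares converges at Lebesgue-almost every parameter (Sternby 1977; Rootzén and Sternby 1984; Kumar 1990). The recent convergence statement of Kaji, Kandori and Yamamoto (2026, Lemma 3) for a single decision maker likewise holds under the prior.

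Theorem 2 replaces Lebesgue measure by any finite measure satisfying a tube condition. This condition comes from the localization problem for Fourier integrals (Carbery, Soria and Vargas 2007; Shmerkin and Suomala 2015). It shows that the dimension bound in Theorem 1 is exact. Among bounded sets of parameter vectors with own slope at most $-1$, every set of dimension below $n$ can be made exceptional, and some compact set of dimension $n$ cannot. In particular, an exceptional set can be residual in a box. This contrast between measure and category recalls Freedman (1965).

**[The role of stepsizes]** The stepsize ratios in Theorem 1 respond to realized payoffs, which (A3)–(A4) do not forbid. Some such response is necessary in the games of Section 1. Theorem 3 proves convergence at every parameter with nonzero own slopes when stepsizes depend only on current and past best responses. If some players have identically zero payoffs, deterministic stepsizes also admit a counterexample, through a Borel tie-breaking rule (Corollary 2).

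Our proofs use recursive residuals (Brown, Durbin and Evans 1975), the logarithmic growth of least squares prediction errors (Wei 1987), and exponential weights (Cesa-Bianchi and Lugosi 2006). The principle that one can bet successfully on a set of small Hausdorff dimension appears in Lutz (2003).

Section 3 constructs the cycles, and Section 4 proves the convergence results. Appendix A contains three supplementary proofs.

## 3. Learning with Payoff-dependent Stepsizes

### 3.1 Cycles

Write $\log_{(j)}$ for the $j$-fold iterated logarithm.

**Theorem 1.** *Let $n\ge3$, $\nu,\eta\in(0,1)$ and $M=\lceil4/\eta\rceil$. Let $N\subset\{\sigma\in\mathbb R^{n+1}:\sigma_1\le-1\}$ be a bounded set with $\dim_HN<n$. For every sufficiently large fourth power $k_0$, there is a stepsize rule satisfying (A3)–(A4), with this $\nu$ and with*
$$\bar a^k=\Big(k\prod_{j=1}^{2M+1}\log_{(j)}k\Big)^{-1},$$
*that has the following property. If $s_1\in N$ and $s_{ii}\le-1$ for all $i\ge2$, then with probability at least $1-\eta$:*

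*(i) $q_i^k\to0$ for every $i\ge2$;*

*(ii) $\liminf_k\hat s_{11}^k\le s_{11}$ and $\limsup_k\hat s_{11}^k\ge0$;*

*(iii) $\liminf_k\frac1k\sum_{t\le k}q_1^t=0$ and $\limsup_k\frac1k\sum_{t\le k}q_1^t=1$.*

On this event, both $0$ and $(1,0,\dots,0)$ are limit points of play. Hence no $\bar s$ satisfies even conditions 2 and 3 of convergence together.

Every box contains a dense $G_\delta$ set of Hausdorff dimension zero. Taking it as $N$ gives the following.

**Corollary 1.** *Let $n\ge3$ and $\nu,\eta\in(0,1)$. Consider a compact box of parameters in which all own slopes are at most $-1$. For some $k_0$ and some rule satisfying (A3)–(A4), learning fails to converge with probability at least $1-\eta$ at every parameter in a residual subset of the box.*

We first describe the mechanism. Write $y=y_1$, $\varepsilon=\varepsilon_1$, $w=s_{11}$ and $X_k=\hat s_{11}^k$, with time now as a subscript on $y$ and $\varepsilon$. Collect the regressors other than $q_1$ in $p=(q_2,\dots,q_n,1)\in\mathbb R^n$, and set
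$$P_k=\sum_{t\le k}p_tp_t^\top,\qquad \lambda_k=\lambda_{\min}(P_k),\qquad h_k=p_k^\top P_{k-1}^{-1}p_k,$$
$$\ell_k=P_k^{-1}\sum_{t\le k}p_tq_1^t,\qquad E_k=P_k^{-1}\sum_{t\le k}p_t\varepsilon_t .$$
For scalar sequences $z,z'$, define the recursive residual and the residual inner product by
$$R_k[z]=z_k-p_k^\top P_{k-1}^{-1}\sum_{t<k}p_tz_t,$$
$$\langle z,z'\rangle_k=\sum_{t\le k}z_tz'_t-\Big(\sum_{t\le k}p_tz_t\Big)^{\!\top}P_k^{-1}\sum_{t\le k}p_tz'_t .$$
The rank-one update formulas give
$$\langle z,z'\rangle_k-\langle z,z'\rangle_{k-1}=\frac{R_k[z]R_k[z']}{1+h_k},\qquad \det P_k=(1+h_k)\det P_{k-1}. \tag{1}$$

Put $x_k=R_k[q_1]=q_1^k-\ell_{k-1}\cdot p_k$, $u_k=R_k[y]$ and $\delta_k=-p_k\cdot E_{k-1}$. Put also $J_k=\langle q_1,q_1\rangle_k=1/(V_k^{-1})_{11}$ and $Z_k=\langle q_1,y\rangle_k$. Then
$$X_k=Z_k/J_k,\qquad u_k=wx_k+\delta_k+\varepsilon_k,\qquad \ell_k-\ell_{k-1}=P_k^{-1}p_kx_k, \tag{2}$$
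$$J_k-J_{k-1}=\frac{x_k^2}{1+h_k},\qquad Z_k-Z_{k-1}=\frac{x_ku_k}{1+h_k}. \tag{3}$$

Thus $Z_k$ is the fortune of a gambler who stakes about $x_k$ on $u_k$, and its sign determines player 1's best response. Players 2 and 3 will control the stake through their stepsizes. Knowing that $s_1\in N$ makes $\delta_k$ partly predictable, which lets them raise $Z_k$ to zero. Setting $x_k=0$ then freezes the estimate, however far player 1 moves.

### 3.2 The Stepsize Rule

Let $L=\sup_{\sigma\in N}|\sigma_1|$. In this section, positive constants $c,C$ depend only on $n,\nu,\eta,L$, and $k_0$ is large in terms of these. The notation $\tilde O$ also hides powers of $\log k$. The sequence $\bar a^k$ satisfies (A4), and $(\log k)^{-2}\le k\bar a^k\le(\log k)^{-1}$ for $k\ge k_0$.

**Blocks and deadlines.** The *blocks* are the sets of steps $B_m=(m^4,(m+1)^4]$. On $B_m$, let $\psi_k$ be proportional to $\min\{k-m^4,(m+1)^4-k\}$, with sum one. Then
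$$\psi_k\le Ck^{-3/4},\qquad|\psi_{k+1}-\psi_k|\le Ck^{-3/2},\qquad cm^{-3}\le\sum_{k\in B_m}\psi_k^2\le Cm^{-3}.$$

Let $\xi_0=k_0$ and $\xi_{m+1}=\exp\xi_m$. The seed $\rho$ is uniform on $\{1,\dots,M\}$. The *deadlines* are $\xi_\rho,\xi_{\rho+M},\xi_{\rho+2M},\dots$.

**Forecasts.** Fix $\alpha\in(\dim_HN,n)$. Since $N$ has zero $\alpha$-dimensional Hausdorff measure, there are balls $B(\sigma^j,r_j)$ with $\sum_jr_j^\alpha\le1$ that cover each point of $N$ infinitely often. Let $\omega_j=r_j^\alpha/\sum_lr_l^\alpha$. Let $f_{j,k}$ be the observable quantity
$$-p_k^\top P_{k-1}^{-1}\sum_{t<k}p_t(y_t-\phi_t\cdot\sigma^j)=\delta_k+(q_1^k-x_k,\,p_k)\cdot(\sigma^j-s_1), \tag{4}$$
clipped to $[-k^{-2/5},k^{-2/5}]$.

Put $g_k(f)=fu_k-f^2/2$. Within a betting phase, defined next, let $f_k$ be the average of the $f_{j,k}$ with weights proportional to $\omega_j\exp\sum_tg_t(f_{j,t})$. The sum runs over the earlier steps of that phase.

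**Rounds.** Time is divided into rounds. The first starts at $T=k_0$, and each later one starts at the last step $T$ of its predecessor. Let $D_1<D_2$ be the first two deadlines after $T$. Define $\Lambda$, $\kappa$ and $\ell^\circ\in\mathbb R^n$ by
$$\Lambda=(\log T)^2,\qquad\kappa=q_2^T/q_3^T,\qquad \ell^\circ\cdot p=q_1^T+\Lambda(q_2-\kappa q_3).$$
Each step of the round prescribes one affine equation for the profile.

1. *Alignment.* For $T<k\le T^4$, require $q_1^k=\ell^\circ\cdot p_k$.
2. *Transition.* Over one block, move $x_k$ linearly from $x_{T^4}$ to $0$.
3. *Betting.* On the first block, set $x_k=0$. On each later block $B_m$, set $x_k=\gamma\psi_k\sum_{t\in B_{m-1}}f_t$, where $\gamma=\gamma(n,L)\in(0,1)$ is small. Stop at the end of the first block that contains $D_1$ or a step with $X_k\ge0$. If no such step occurred, go to phase 6.
4. *Perturbation.* On the next block $B_m$, set $x_k=m^{3/2}\psi_k$.
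5. *Holding.* Set $x_k=0$ through the block containing $D_2$.
6. *Reset.* On the next block $B_m$, set $x_k=m^{5/3}\psi_k$.

**Stepsizes.** Players $1,4,\dots,n$ follow a deterministic pattern on the intervals $[2^j,2^{j+1})$, with period $n-1$ in $j$. Each of these $n-2$ players uses $\nu\bar a^k$ on an interval of her own and $\bar a^k$ otherwise. On the remaining interval, none of them is slowed.

The pair $(a_2^k,a_3^k)\in[\nu\bar a^k,\bar a^k]^2$ has maximum $\bar a^k$. It is chosen to meet the prescription for step $k+1$, computed as though $b_i^k=0$ for all $i\ge2$. If no such pair exists, both players use $\bar a^k$. Thus (A3)–(A4) hold on every path, and the rule consults only player 1's payoffs.

Every round starts between some $\xi_m$ and $2\xi_m$, so $D_1\ge e^{T/2}$. It ends by $2D_2$, and $\log_{(2M)}D_2\le T$. Since $\bar a^k$ is the derivative of $\log_{(2M+2)}k$, the sum of all $\bar a^k$ from $k_0$ to the end of the round is at most $\log\log T+C$. Hence, throughout the round,
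$$\min\{q_i^k,1-q_i^k\}\ge\tfrac12\prod_{k_0\le t<k}(1-\bar a^t)\ge\frac c{\log T}\quad\text{for all }i. \tag{5}$$

### 3.3 Analysis of the Rule

Fix a parameter $s$ as in Theorem 1. The proof consists of four lemmas. The first collects concentration bounds and is proved in Appendix A.

**Lemma 1.** *Given any value of the seed, the following event $G$ has probability at least $1-\eta/2$. For all $k\ge k_0$:*

*(G1) $b_i^k=0$ for $i\ge2$;*

*(G2) $J_k(X_k-w)^2\le C\log k$;*

*(G3) $E_k^\top P_kE_k\le C\log(k/\lambda_k)+C\log\log k$;*

*(G4) $\big|\sum_{t<l\le k}p_l\varepsilon_l\big|\le C\sqrt{(k-t)\log k}$ for $k_0\le t<k$.*

The second lemma shows that slight asynchrony suffices to carry out the prescriptions. The factor $\Lambda$ compensates for the shrinking range of motion of players 2 and 3.

**Lemma 2.** *On $G$, every prescription is met. In each round, $J_T\ge cT^{1/12}$, $X_k\le-\frac12$ in phases 1–2, and*
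$$\lambda_k\ge k/(\log k)^{13} \tag{6}$$
*for $2^nT\le k\le T^4$ and throughout phases 2, 3, 4 and 6.*

***Proof of Lemma 2.*** We use induction on the step. At step $k$, part (d) below gives (6) from earlier instances of (b) and (c). Then (b) bounds the change in $\ell_k$, and (c) produces $q^{k+1}$.

*(a) The sign at the start of a round.* The initial sample, or (3) applied to the preceding reset block, gives $J_T\ge cT^{1/12}$. Here we use $h_k\le n/\lambda_{k_0}\le1$. By (G2), $|X_k-w|\le\frac12$ for $T\le k\le2T^4$, which covers phases 1–2.

*(b) The fitted plane moves little.* In phase 1,
$$P_k(\ell_k-\ell^\circ)=\sum_{t\le T}p_t(q_1^t-\ell^\circ\cdot p_t).$$
By (5), $|\ell^\circ|\le C(\log T)^3$. So (6) gives $|\ell_k-\ell^\circ|\le k^{-1/2}$ for $k=T^4-1$ and $k=T^4$. In particular, $|x_{T^4}|\le CT^{-2}$.

From step $T^4$ to the end of the round, the prescriptions therefore satisfy
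$$|x_k|\le Ck^{-1/3},\qquad|x_{k+1}-x_k|\le Ck^{-13/12}. \tag{7}$$
In this range, either $x_k=0$ or (6) applies. Hence (2) gives
$$|\ell_k-\ell_{k-1}|\le k^{-5/4}, \tag{8}$$
and so $|\ell_k-\ell^\circ|\le1$.

*(c) The next prescription can be met.* Write it as $F(q^{k+1})=0$, where $F(q)=q_1-\ell^\circ\cdot p$ in phase 1 and $F(q)=q_1-\ell_k\cdot p-x_{k+1}$ afterwards. By (b), $|F(q^k)|\le\bar a^k$. Also, $F$ equals $-\Lambda(q_2-\kappa q_3)$ plus an affine function with coefficients bounded by $C$. In particular, $\Lambda|q_2^k-\kappa q_3^k|\le C$.

The trial choice $a_2^k=a_3^k=\bar a^k$ multiplies $q_2-\kappa q_3$ by $1-\bar a^k$. It thus gives $|F(q^{k+1})|\le C\bar a^k$, whatever the value of $b_1^k$.

By (5), both $\Lambda q_2^k$ and $\Lambda\kappa q_3^k\ge\Lambda q_2^k-C$ are at least $c\log T$. Lowering $a_2^k$ to $\nu\bar a^k$ therefore lowers $F(q^{k+1})$ by at least $c\bar a^k\log T$. Lowering $a_3^k$ instead raises it by at least $c\bar a^k\log T$. Both effects are linear in the stepsize. So the equation has a solution, and the solution satisfies
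$$a_2^k/\bar a^k,\ a_3^k/\bar a^k\in[1-C/\log T,\,1]. \tag{9}$$

*(d) The other coefficients are well measured.* Suppose that $[2^{-n}k,k)$ lies in the round and that $b_1$ is constant there. Choose a power of two $k'$ with $2^{n-1}k'\le k<2^nk'$. For $k'\le t\le2^{n-1}k'$, define $v^t\in\mathbb R^{n-1}$ by
$$v_i^t=\frac{q_i^t-q_i^{k'}}{(b_i-q_i^{k'})\,k'\bar a^{k'}},\qquad i\ne2 .$$

On this interval, $t\bar a^t/(k'\bar a^{k'})=1+o(1)$ and $\sum_t\bar a^t=o(1)$, uniformly as $k_0\to\infty$. By (9) and the periodic pattern, $v^t=\Gamma(\log(t/k'))+o(1)$ for a polygonal path $\Gamma$. Its velocities are $\mathbf 1$ and $\mathbf 1-(1-\nu)\mathbf e_i$ for $i\in\{1,4,\dots,n\}$, each used for a duration $\log2$. These vectors are linearly independent, so $\Gamma$ lies in no affine hyperplane. Only finitely many paths $\Gamma$ occur. It follows that
$$\sum_t(v^t,1)(v^t,1)^\top\succeq ckI .$$

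By (b), there is one vector $\ell$ with $|\ell|\le C(\log k)^3$ and $q_1^t=\ell\cdot p_t+O(k^{-1/4})$ on the whole interval. The denominators in the definition of $v^t$ have modulus at least $c(\log k)^{-3}$. Hence $(v^t,1)=Ap_t+o(1)$ for an $n\times n$ matrix $A$ with $\|A\|\le C(\log k)^6$. This gives $AP_kA^\top\succeq ckI$, and therefore $\lambda_k\ge ck/(\log k)^{12}$.

This argument applies from step $2^nT$ until betting ends or first reaches $X_k\ge0$. It also applies at the end of phase 5, because $X_k$ is constant in that phase by (3). Every other step covered by (6) comes at most two blocks after one of these steps. Since $\lambda_k$ is nondecreasing, (6) follows. $\square$

On $G$, in phases 3–4, (6), (G3) and (G4) imply
$$h_k=\tilde O(k^{-1}),\qquad|E_k|+|\delta_k|=\tilde O(k^{-1/2}),\qquad|\varepsilon_k|=\tilde O(1). \tag{10}$$
For $t\le k$ in phases 2–4 with $k-t\le Ck^{3/4}$, they also give
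$$E_k-E_t=P_k^{-1}\sum_{t<l\le k}p_l(\varepsilon_l-p_l\cdot E_t)=\tilde O(k^{-5/8}).$$
Since $|p_k-p_t|\le Ck^{-1/4}$, steps $t,k$ in consecutive betting blocks satisfy
$$|\delta_k-\delta_t|=\tilde O(k^{-5/8}). \tag{11}$$

The third lemma is where dimension enters. By step $K$, a forecaster who knew $s_1$ would gain about $\frac n2\log K$ over least squares. Locating $s_1$ within $N$ costs only about $\frac\alpha2\log K$.

For each of the infinitely many $j$ with $s_1\in B(\sigma^j,r_j)$, let $K_j$ be the largest fourth power not exceeding $r_j^{-2}$. Then $K_j\to\infty$.

**Lemma 3.** *Fix the seed and deterministic integers $k_j\le\sqrt{\log K_j}$. Let $A_j$ be the event that $G$ holds, a betting phase begins at step $k_j+1$, and this phase lasts through step $K_j$ with $X_k<0$ at each of these steps. Then $\Pr(A_j)\to0$.*

***Proof of Lemma 3.*** Write $K=K_j$. Sums run over $k_j<k\le K$, and $O_P(1)$ denotes a quantity bounded in probability on $A_j$ as $j\to\infty$.

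In martingale estimates, we set all summands to zero if no betting phase begins at $k_j+1$. Otherwise, we stop when the phase ends or when one of the predictable bounds $h_k\le k^{-3/4}$, $|\delta_k|\le k^{-2/5}$, $|x_k|\le Ck^{-2/5}$ fails. By (10), this changes nothing on $A_j$. For predictable $z_k$ and fixed $\theta>0$, the martingales $\exp\sum(\pm2\theta z_k\varepsilon_k-2\theta^2z_k^2)$ show that
$$\Big|\sum z_k\varepsilon_k\Big|\le\theta\sum z_k^2+O_P(1). \tag{12}$$

*The gain from knowing the parameter.* Apply (1) with $z=z'=\varepsilon$, noting that $R_k[\varepsilon]=\varepsilon_k+\delta_k$. This gives
$$\sum(2\delta_k\varepsilon_k+\delta_k^2)\ge\sum\frac{h_k(\varepsilon_k+\delta_k)^2}{1+h_k}-E_K^\top P_KE_K .$$
The last term is $O(\log\log K)$ by (G3) and (6). Each summand on the right is $h_k\varepsilon_k^2+\tilde O(k^{-3/2})$, and the martingale $\sum h_k(\varepsilon_k^2-1)$ is bounded in $L^2$. Moreover, (1) and (6) give
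$$\sum h_k\ge\log\det P_K-\log\det P_{k_j}\ge(n-o(1))\log K .$$
Therefore
$$\sum\big(\delta_k\varepsilon_k+\tfrac12\delta_k^2\big)\ge\big(\tfrac n2-o(1)\big)\log K-O_P(1). \tag{13}$$

*The cost of not knowing it.* Let
$$\Phi_k=\sum_l\omega_l\exp\sum_{k_j<t\le k}\big(g_t(f_{l,t})-g_t(f_t)\big).$$
Given the past, $u_k$ is Gaussian with variance one and mean $\bar u_k=wx_k+\delta_k=O(k^{-2/5})$. The conditional mean of $\exp(g_k(f_{l,k})-g_k(f_k))$ is thus $\exp((f_{l,k}-f_k)(\bar u_k-f_k))$. These exponents are $O(k^{-4/5})$, and they average to zero under the weights defining $f_k$. Hence
$$\mathbb E[\Phi_k\mid\text{past}]\le(1+Ck^{-8/5})\Phi_{k-1},$$
and $\mathbb E\Phi_K\le C$. Keeping only the term $l=j$ and using $\omega_j\ge r_j^\alpha$, we obtain
$$\sum g_k(f_k)\ge\sum g_k(f_{j,k})-\tfrac\alpha2\log K-O_P(1). \tag{14}$$

*The effect of delaying the stakes.* Put $Y=\sum f_k\delta_k$ and $U=\sum f_k^2$. Then
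$$\sum x_k^2\le C\gamma^2U,\qquad\sum x_k\delta_k=\gamma Y+O(1). \tag{15}$$
The first bound is Cauchy–Schwarz on each block, with an absolute constant. For the second, each $f_t$ outside the last block is multiplied by a weighted average of $\delta$ over the next block. By (11), replacing this average by $\delta_t$ costs $\tilde O(t^{-2/5-5/8})$, which is summable. The last block contributes $\tilde O(K^{3/4-2/5-1/2})=o(1)$ to $Y$.

*Conclusion.* Let $e_k=f_{j,k}-\delta_k$. Since $\delta_k$ lies in the clipping interval, (4) gives $|e_k|\le Cr_j$, so $\sum e_k^2\le C$. By (2),
$$g_k(f_{j,k})=\delta_k\varepsilon_k+\tfrac12\delta_k^2+e_k\varepsilon_k-\tfrac12e_k^2+wx_k(\delta_k+e_k),$$
$$g_k(f_k)=f_k\delta_k+f_k\varepsilon_k-\tfrac12f_k^2+wx_kf_k .$$
Substitute these expressions in (14), and use (12), (13) and (15). The result is
$$(1-w\gamma)Y\ge\tfrac12U-\sum f_k\varepsilon_k-w\sum x_k(f_k-e_k)+\Big(\frac{n-\alpha}2-o(1)\Big)\log K-O_P(1).$$
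Here $|\sum f_k\varepsilon_k|\le U/8+O_P(1)$ and $|w\sum x_k(f_k-e_k)|\le CL\gamma(U+1)$. For small $\gamma$, we also have $1\le1-w\gamma\le2$. Thus
$$Y\ge\tfrac18U+\tfrac{n-\alpha}6\log K-O_P(1).$$

Finally, $x_ku_kh_k=\tilde O(k^{-7/5})$ is summable. So (3), (12) and (15) give, for small $\gamma$,
$$Z_K-Z_{k_j}\ge\gamma Y-(L+1)C\gamma^2U-O_P(1)\ge\gamma\tfrac{n-\alpha}6\log K-O_P(1).$$
Since $J_{k_j}\le k_j$, (G2) gives $|Z_{k_j}|\le Ck_j=o(\log K)$. But $Z_K<0$ on $A_j$. Hence $\Pr(A_j)\to0$. $\square$

The last lemma shows that the perturbation phase can leave the estimate on either side of zero.

**Lemma 4.** *Almost surely on the event that $G$ holds and phase 4 occurs infinitely often, there are infinitely many holding phases with $X_k>0$ and infinitely many with $X_k<0$.*

***Proof of Lemma 4.*** Let $\zeta$ be the first step of a betting phase with $X_\zeta\ge0$. On $G$, (3) gives $0\le Z_\zeta\le|x_\zeta u_\zeta|=o(1)$ as $\zeta\to\infty$.

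The prescribed values of $x_k$ from step $\zeta+1$ to the end of phase 4 are known at step $\zeta$. There are $O(\zeta^{3/4})$ of them, and each is $O(\zeta^{-3/8})$. Their sum of squares $H$ lies in $[c,C]$. By (2), (3) and (10), on $G$ the value of $Z$ at the end of phase 4 is
$$wH+\sum x_k\varepsilon_k+o(1).$$

Given the history through $\zeta$, the variable $wH+\sum x_k\varepsilon_k$ has law $\mathcal N(wH,H)$. It exceeds $1$ with probability at least $c$, and it is below $-1$ with probability at least $c$. By Lévy's conditional Borel–Cantelli lemma, both events occur infinitely often. In phase 5, $Z_k$ and $J_k$ do not change. $\square$

***Proof of Theorem 1.*** For large $j$, define $m_j$ by $\xi_{m_j}\le K_j<\xi_{m_j+1}$. Pass to a subsequence on which $m_j$ has a constant residue $m_*$ modulo $M$. With probability $1-2/M\ge1-\eta/2$, the seed is congruent to neither $m_*$ nor $m_*-1$. Fix such a seed. The last deadline $D\le K_j$ then satisfies $D\le\xi_{m_j-2}\le\log\log K_j$.

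Suppose that $G$ holds and that phase 4 occurs only finitely often. Then every late round ends one block after the block containing its first deadline. For all large $j$, a round therefore starts at a deterministic step $T\in[D,2D]$. Its betting phase begins after a deterministic step $k_j\le2T^4\le\sqrt{\log K_j}$, and continues through $K_j$ with $X_k<0$. So $A_j$ holds for all large $j$. By Lemma 3 and Fatou's lemma, this has probability zero.

Lemma 4 now gives infinitely many rounds in which $b_1^k=1$ throughout $[2D_1,D_2]$, and infinitely many in which $b_1^k=0$ there. Since $D_2\ge e^{D_1}$, the sum of $\bar a^t$ over $[2D_1,\sqrt{D_2})$ tends to infinity along these rounds. By (A3), $q_1^k=b_1^k+o(1)$ uniformly on $[\sqrt{D_2},D_2]$. This proves (iii) and the second half of (ii).

By (G2) and $J_T\ge cT^{1/12}$, we have $X_T\to w$ along the starting steps of rounds. This proves the first half of (ii). Statement (i) follows from (G1) and $\sum_ka_i^k=\infty$. The excluded seeds and the complement of $G$ have total probability at most $\eta$. $\square$

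Indifferent players can do the work of the stepsize rule by breaking ties. The following variant lies outside the noise assumption of Section 1. It is proved in Appendix A.

**Corollary 2.** *Let $n=4$, and let the payoffs of players 2, 3 and 4 be identically zero, without noise. Fix $s_1$ with $s_{11}\le-1$ and $\nu,\eta\in(0,1)$. There are an initial sample size $k_0$, deterministic stepsizes satisfying (A3)–(A4), and a time-invariant Borel selection $b(\hat s,q)$ of best responses for which (i)–(iii) hold with probability at least $1-\eta$.*

## 4. Conditions for Convergence

We return to the model of Section 1, with any $n\ge1$ and any $k_0\ge n+2$. The next lemma, proved in Appendix A, reduces convergence of learning to convergence of the estimates.

**Lemma 5.** *Under (A3)–(A4) and at every true parameter, learning converges almost surely on the event that $\hat s^k$ converges.*

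### 4.1 Arbitrary Stepsize Rules

A *tube of radius $r$* is the $r$-neighborhood of a line. A finite Borel measure $\mu$ on $\mathbb R^{n+1}$ satisfies the *tube condition* if there is a constant $C$ such that every tube of every radius $r$ has measure at most $Cr^n$. Equivalently, the orthogonal projections of $\mu$ onto hyperplanes have uniformly bounded densities. Lebesgue measure on a bounded set is an example.

**Theorem 2.** *Let $\mu$ satisfy the tube condition. Fix a stepsize rule, a player $i$, and the other players' parameters. For $\mu$-almost every $s_i$, the estimate $\hat s_i^k$ converges almost surely. Consequently, under (A3)–(A4), learning converges almost surely for $\mu^{\otimes n}$-almost every $s$.*

***Proof of Theorem 2.*** Condition on the initial sample. Let $\Pr_\sigma$ be the law of the subsequent history when $s_i=\sigma$. Let $\pi_k$ be the density of $\mathcal N(\hat s_i^k,V_k^{-1})$, and put $\overline{\Pr}=\int\Pr_\sigma\,\pi_{k_0}(\sigma)\,d\sigma$.

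Under $\overline{\Pr}$, the posterior after step $k$ is $\pi_k$, so $\hat s_i^k$ is an $L^2$-bounded martingale. By Bayes' formula, for every $\sigma$, the density of $\Pr_\sigma$ with respect to $\overline{\Pr}$ on histories through step $k$ is $\pi_k(\sigma)/\pi_{k_0}(\sigma)$.

Fix $\theta>0$. Let $\tau_0=k_0$, and let $\tau_{m+1}$ be the first $k>\tau_m$ with $|\hat s_i^k-\hat s_i^{\tau_m}|\ge2\theta$. Orthogonality of martingale increments gives
$$4\theta^2\sum_{m\ge1}\overline{\Pr}(\tau_m<\infty)\le\operatorname{tr}V_{k_0}^{-1}.$$

Let $d_0\le\dots\le d_n$ be the eigenvalues of $V_k$, and let $z_0,\dots,z_n$ be the corresponding coordinates of $\sigma-\hat s_i^k$. If $|z|\ge\theta$, then $\sum_jd_jz_j^2\ge d_0\theta^2$, and hence
$$\pi_k(\sigma)\le\sqrt{d_0}\,e^{-d_0\theta^2/4}\prod_{j=1}^n\sqrt{d_j}\,e^{-d_jz_j^2/4}.$$
The product does not involve $z_0$, so the tube condition bounds its $\mu$-integral by a constant. The first factor is at most $C/\theta$. Thus, for every history,
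$$\int_{|\sigma-\hat s_i^k|\ge\theta}\pi_k(\sigma)\,d\mu(\sigma)\le C/\theta .$$

Changing measure at each $\tau_m$ now gives
$$\int\pi_{k_0}(\sigma)\sum_{m\ge1}\Pr\nolimits_\sigma\big(\tau_m<\infty,\ |\hat s_i^{\tau_m}-\sigma|\ge\theta\big)\,d\mu(\sigma)\le\frac C\theta\sum_{m\ge1}\overline{\Pr}(\tau_m<\infty)<\infty .$$
By Borel–Cantelli, for $\mu$-almost every $\sigma$, only finitely many of the events on the left occur. If all $\tau_m$ were finite, at least one of any two consecutive events would occur. So some $\tau_m$ is infinite.

Taking $\theta=1,\frac12,\frac13,\dots$ shows that $\hat s_i^k$ is Cauchy. Fubini's theorem removes the conditioning, since the initial payoffs have a Lebesgue density. The last claim follows from Fubini's theorem and Lemma 5. $\square$

Shmerkin and Suomala (2015) prove the following (Theorem 1.1 and Section 4). For every $d\ge2$, there is a compact subset of $\mathbb R^d$ of Hausdorff dimension $d-1$ carrying a probability measure whose orthogonal projections onto hyperplanes have uniformly bounded densities. Translating this set, with $d=n+1$, gives the sharpness of Theorem 1.

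**Corollary 3.** *There is a compact set $N\subset\{\sigma\in\mathbb R^{n+1}:\sigma_1\le-1\}$ with $\dim_HN=n$ and the following property. For every stepsize rule and all $s_2,\dots,s_n$, there is $s_1\in N$ at which $\hat s_1^k$ converges almost surely. In particular, Theorem 1 is false if its hypothesis is weakened to $\dim_HN\le n$.*

This threshold concerns which sets can be prescribed. It is not an upper bound on the dimension of an exceptional set.

### 4.2 Stepsizes Determined by Best Responses

**Theorem 3.** *Suppose that (A3)–(A4) hold and that, for each $k$, the stepsizes $a^k$ are a function of $b^{k_0},\dots,b^k$ alone. Then learning converges almost surely at every parameter whose own slopes are all nonzero.*

This includes all deterministic stepsizes. In particular, Theorem 1 does not extend to $\nu=1$.

***Proof of Theorem 3.*** By Lemma 5 and symmetry, it suffices to show that $\hat s_1^k$ converges. We use the notation of Section 3.1.

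Let $\mathcal G_k$ be generated by all noise terms of the other players, by $Z_{k_0}$, and by $u_t$ for $k_0<t\le k$. By (3) and induction, $X_k$ and $q^{k+1}$ are $\mathcal G_k$-measurable.

We claim that $E_k$ has conditional law $\mathcal N(0,P_k^{-1})$ given $\mathcal G_k$. At $k_0$, this holds because $E_{k_0}$ and $Z_{k_0}$ are jointly Gaussian and uncorrelated. Suppose it holds at $k-1$. Given $\mathcal G_{k-1}$, the variables
$$\chi_k=u_k-wx_k=\varepsilon_k-p_k\cdot E_{k-1},\qquad P_kE_k=P_{k-1}E_{k-1}+p_k\varepsilon_k$$
are centered and jointly Gaussian. Their variances are $1+h_k$ and $P_k$, and their covariance is $p_k-p_k=0$. They are therefore conditionally independent, which proves the claim.

By (3), $Z_k-wJ_k$ is a $\mathcal G_k$-martingale whose increments have conditional variances $J_k-J_{k-1}$. It converges if $J_\infty<\infty$, and it is $o(J_k)$ otherwise. So $X_k$ converges, and its limit is $w$ when $J_\infty=\infty$.

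Similarly, $E_k-E_{k-1}=P_k^{-1}p_k\chi_k$ is a martingale difference with conditional covariance $P_{k-1}^{-1}-P_k^{-1}$. Hence $E_k$ converges. The full estimate satisfies
$$\hat s_1^k-s_1=\big(X_k-w,\ E_k-(X_k-w)\ell_k\big).$$

*Case 1: $J_\infty<\infty$.* The matrices $V_k^{-1}$ decrease, so they converge. Their first column is $(1,-\ell_k)/J_k$. Thus $\ell_k$ converges, and so does $\hat s_1^k$.

*Case 2: $J_\infty=\infty$.* Since $w\ne0$, eventually $b_1^k=\mathbf 1\{w>0\}$. It therefore suffices to prove convergence, for each fixed $K$, in the modified dynamics where $b_1^k$ is set to this value from step $K$ on.

Condition on the history through $K$ and on the other players' noise. The future profiles are then deterministic. Let $W\sim\mathcal N(0,V_K)$ be independent of the future noise, and put
$$\tilde e_k=V_k^{-1}\Big(W+\sum_{K<t\le k}\phi_t\varepsilon_t\Big).$$
This Gaussian sequence satisfies $\mathrm{Cov}(\tilde e_k,\tilde e_l)=V_l^{-1}$ for $k\le l$. Its increments are thus independent and centered, with summable variances, so it converges. It differs from $\hat s_1^k-s_1$ by $V_k^{-1}$ times a vector that does not depend on $k$. This difference also converges. $\square$

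## 5. Concluding Remarks

In the games of Section 1, convergence of least squares learning holds at almost every parameter, in a sense stronger than Lebesgue measure provides. With three or more players, assumptions (A3)–(A6) do not give convergence at every parameter, even with dominant strategies and arbitrarily little asynchrony. Our construction uses very long time scales and a specially designed rule. It limits what these assumptions can guarantee, and does not describe typical play.

Two questions remain open. The first is whether play can cycle with two players. The second is whether Theorem 3 extends to multidimensional strategy sets or to correlated, nondegenerate noise.

## Appendix A. Supplementary Proofs

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $z_t$ be predictable vectors, and let $\varepsilon_t$ be standard Gaussian given the past. Put $S_k=\sum_{t\le k}z_t\varepsilon_t$ and $W_k=\sum_{t\le k}z_tz_t^\top$. For $\lambda>0$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
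$$S_k^\top(\lambda I+W_k)^{-1}S_k\le\log\det(I+W_k/\lambda)+2\log(1/\beta)\quad\text{for all }k. \tag{16}$$
When $\lambda\le\lambda_{\min}(W_k)$, the left side is at least $\frac12S_k^\top W_k^{-1}S_k$.

***Proof of Lemma 1.*** We allow each of the four statements to fail with probability $\eta/8$.

For (G2), apply (16) with $z_t=\phi_t$ and $\lambda=1$, and use
$$J_k(X_k-w)^2\le(\hat s_1^k-s_1)^\top V_k(\hat s_1^k-s_1).$$

For (G3), apply (16) with $z_t=p_t$, $\lambda=2^m$ and $\beta=\eta/(16(m+1)^2)$ for every $m\ge0$. At step $k$, use the $m$ with $2^m\le\lambda_k<2^{m+1}$. The bound follows because $\lambda_k\le k$ and $\operatorname{tr}P_k\le nk$.

For (G4), each coordinate of the sum is sub-Gaussian with variance parameter $k-t$. A union bound over $(t,k)$ gives the claim.

For (G1), consider the auxiliary dynamics in which $b_i^k$ is set to zero for all $i\ge2$. Its profiles are independent of these players' noise. Fix $i\ge2$, condition on the profiles, and put $I_k=1/(V_k^{-1})_{ii}\ge ck_0$. The centered Gaussian sequence $I_k(\hat s_{ii}^k-s_{ii})$ has covariance $\min\{I_k,I_l\}$. It therefore has the law of a standard Brownian motion $B$ sampled at the times $I_k$.

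Since $s_{ii}\le-1$, a positive estimate requires $B(t)\ge t$ for some $t\ge ck_0$. The martingale $e^{B(t)-t/2}$ bounds the probability of this by $e^{-ck_0/2}$. If no such estimate occurs for any $i\ge2$, the two dynamics coincide and (G1) holds. $\square$

***Proof of Corollary 2.*** Take $N=\{s_1\}$, and fix one of the seeds retained in the proof of Theorem 1. The estimates of players 2, 3 and 4 are always zero, so every strategy is a best response for them. Player 1 keeps her deterministic stepsizes, and the others use $\bar a^k$. The choice $b_i=(1-a_i^k/\bar a^k)q_i^k$ reproduces any move $q_i^{k+1}=(1-a_i^k)q_i^k$ of the original rule. Thus (G1) is no longer needed.

To make these choices a function of the current state, we record the history in $q_4$. For every $k$ and every open rational interval $I\subset(0,1)$, choose a Cantor set $C_{k,I}\subset I\setminus\{\frac12\}$, with all these sets disjoint. Fix a Borel injection from the space of sequences $(q^t,\hat s_1^t)_{k_0\le t\le k}$ into each $C_{k,I}$. These injections have Borel images and Borel inverses.

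In step $k$, player 4 takes the first rational interval, in a fixed enumeration, that lies within $2^{-k}$ to the right of her prescribed move. She moves to the code of the current sequence in that interval. Players 2 and 3 then solve the prescribed equation as before. The perturbations are summable, and they leave (5) and parts (c) and (d) of the proof of Lemma 2 valid. The proof of Theorem 1 therefore applies.

The state $(\hat s^k,q^k)$ now determines $k$ and the whole sequence, with $q_4=\frac12$ identifying step $k_0$. The sequence determines every sum $\sum_{t\le l}\phi_ty_t=V_l\hat s_1^l$ with $k_0\le l\le k$, and hence everything that the rule uses. At all other states, set $b_i=\mathbf 1\{\hat s_{ii}>0\}$. This defines the required selection. $\square$

***Proof of Lemma 5.*** Let $\bar s=\lim_k\hat s^k$. If $\bar s_{ii}\ne0$, then $b_i^k$ is eventually the dominant strategy under $\bar s$. Since $\sum_ka_i^k=\infty$, the strategy $q_i^k$ converges to it. If $\bar s_{ii}=0$, every strategy of player $i$ is a best response under $\bar s$. Hence $\mathrm{dist}(q^k,\mathrm{EQ}(\bar s))\to0$.

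By (16), almost surely,
$$\sum_{t\le k}\big(\phi_t\cdot(\hat s_i^k-s_i)\big)^2=O(\log k). \tag{17}$$
A nonincreasing square-summable sequence is $O(k^{-1/2})$, so $|q^{k+1}-q^k|=O(k^{-1/2})$ on each path.

Suppose that $(q,1)\cdot(\bar s_i-s_i)\ne0$ at a limit point $q$. Then there is a path-dependent $c>0$ such that, for infinitely many $k$, every $t\in[k,k+c\sqrt k]$ satisfies $|\phi_t\cdot(\bar s_i-s_i)|\ge c$. Since $\hat s_i^k\to\bar s_i$, the left side of (17) at the ends of these intervals is at least a positive multiple of $\sqrt k$. This contradicts (17). $\square$
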